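# Optimal Weighting for Regularized GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized GMM (RGMM) estimator minimizes the $\ell_1$ norm of the parameter subject to a sup-norm bound on weighted sample moments. We ask whether it has an optimal weighting matrix, as classical GMM does. In linear models with $m$ moments it does, up to a logarithm. For every Jacobian, every semi-norm and every $\ell_1$-ball, some weighting matrix brings RGMM within a factor $O(\log m)$ of the minimax risk, and within $O(\sqrt{\log m})$ if the semi-norm is Euclidean. No identification condition is needed, and both factors are sharp up to $\log\log m$. The proof characterizes, to the same accuracy, the minimax risk of every finite-dimensional Gaussian linear inverse problem over a symmetric convex body. We then show that the optimal matrix cannot in general be square. In the $\ell_2$ and Fisher norms, for some Jacobians, every weighting matrix with a given polynomial number of rows loses a power of the dimension.

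## 1. Introduction

In classical GMM, efficiency is a matter of weighting. With the matrix of Hansen (1982), no other regular estimator based on the same moments does better (Chamberlain, 1987). In this paper, we look for a high-dimensional counterpart of this fact.

Belloni, Chernozhukov, Chetverikov, Hansen and Kato (2018), henceforth BCCHK, estimate $\theta_0\in\mathbb R^p$ from an empirical moment function $\hat g:\mathbb R^p\to\mathbb R^m$ by the RGMM estimator
$$
\hat\theta\in\arg\min\big\{\|\theta\|_1:\ \|A\hat g(\theta)\|_\infty\le\lambda\big\}.\tag{1.1}
$$
They derive its rates with $A=I$. Optimal weighting enters their analysis only at a later de-biasing step, which is aimed at inference. This leaves open how good (1.1) itself can be made by the choice of $A$. We allow $A$ to be rectangular, so that each row is a linear combination of moments that the estimator is required to fit.

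### 1.1. Optimal Weighting for Every Jacobian

In the first part of the paper, we compare RGMM with the best of all estimators over an $\ell_1$-ball, separately for each Jacobian $G$. We show that a suitable $A$ closes the gap up to a logarithmic factor. The Jacobian may be non-symmetric, ill-conditioned or rank deficient, and the loss may be any semi-norm. Three examples fix ideas.

**Example 1** (Linear Mean Regression). Let $Y=W'\theta_0+\epsilon$, where $\epsilon$ is independent of $W$ and sub-Gaussian with parameter $\sigma$. Take $\hat g(\theta)=\mathbb E_n[(Y-W'\theta)W]$ and condition on the covariates. Then $G=-\mathbb E_n[WW']$ is observed. Given $\sigma$, our weighting matrix is a function of the design, and it yields a nearly minimax Dantzig-type estimator for every design. ∎

**Example 2** (Linear IV Regression). Let $Y=W'\theta_0+\epsilon$ and $W=\Pi'Z+V$, where $(\epsilon,V)$ is independent of $Z$ and has sub-Gaussian coordinates. Take $\hat g(\theta)=\mathbb E_n[(Y-W'\theta)Z]$ and condition on the instruments. Then $G=-\mathbb E_n[ZZ']\Pi$. Instruments may be weak and first stages may be dense. Here our weighting matrix is an oracle choice, because it depends on $\Pi$. ∎

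**Example 3** (Classical Weighting Can Be Inconsistent). Let $\hat g(\theta)=G(\theta-\theta_0)+\xi/\sqrt n$, where $\xi\sim N(0,I_p)$ and $G$ is orthogonal with entries $\pm p^{-1/2}$. Inverse-variance weighting gives $A=I$. Suppose that $\theta_0=e_1$, that $n\log p=o(p)$, and that $\lambda$ is the $(1-\alpha)$-quantile of $\|\xi\|_\infty/\sqrt n$. By Lemma 3.1 below, $\hat\theta=0$ with probability at least $1-\alpha-o(1)$. With $A=G'$, the estimator is soft thresholding, and its $\ell_2$ error is $O((\log p/n)^{1/4})$. ∎

### 1.2. The Size of the Weighting Matrix

In the second part, we ask how many rows are needed in the three norms studied by BCCHK. For the $\ell_1$ norm, $p$ rows suffice, and they are the studentized rows of the efficient de-biasing matrix. For the $\ell_2$ and Fisher norms, no fixed polynomial number of rows suffices. In particular, no theory of square weighting matrices can make RGMM nearly minimax for all Jacobians under the usual choice of $\lambda$. The same holds for $\ell_1$-penalized quadratic GMM.

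**Notation.** We write $\mathbb E_n$ for a sample average, $e_j$ for a coordinate vector and $\|B\|$ for the operator norm. The loss is a semi-norm $\|\cdot\|_\ell$ on $\mathbb R^p$, assumed not identically zero. It is *Euclidean* if $\|\delta\|_\ell=\|B\delta\|_2$ for some matrix $B$. The Fisher norm of BCCHK, $\|\delta\|_F=(\delta'(G'G)^{1/2}\delta)^{1/2}$, is Euclidean. Mutual information is denoted by $\mathcal I(\cdot\,;\cdot)$. The letters $c,C$ denote positive universal constants unless stated otherwise.

## 2. Estimation with Optimally Weighted Moments

### 2.1. Setting

Let $\hat g(\theta)=\hat G\theta+\hat g(0)$ estimate $g(\theta)=G(\theta-\theta_0)$, and let $\Omega$ be a positive definite $m\times m$ matrix. We impose no relation among $n$, $m$ and $p$. The pair $(A,\lambda)$ is non-random. The first two conditions below are those of BCCHK.

**Condition DM.** *$\|\theta_0\|_1\le K$.*

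**Condition L.** *$\|A\hat g(\theta_0)\|_\infty\le\lambda$ with probability at least $1-\alpha$.*

**Condition SG.** *For some $\varsigma\ge0$, all $a\in\mathbb R^m$ and all $j\le p$,*
$$
\mathrm E\,e^{\sqrt n\,a'\hat g(\theta_0)}\le e^{a'\Omega a/2},\qquad 
\mathrm E\,e^{\sqrt n\,a'(\hat G-G)e_j}\le e^{\varsigma^2a'\Omega a/2}.
$$

After linearly redundant moments are deleted, Condition SG holds in Example 1 with $\Omega=\sigma^2\mathbb E_n[WW']$ and $\varsigma=0$. It holds in Example 2 with $\Omega$ proportional to $\mathbb E_n[ZZ']$.

Our benchmark is the *Gaussian experiment*, in which $G$ and $\Omega$ are known, $\hat G=G$, and $\sqrt n\,\hat g(\theta_0)\sim N(0,\Omega)$. This amounts to observing
$$
y=H\theta_0+\xi,\qquad H:=\sqrt n\,\Omega^{-1/2}G,\qquad \xi\sim N(0,I_m).
$$
Its minimax risk under Condition DM is
$$
M(K):=\inf_{\tilde\theta}\ \sup_{\|\theta_0\|_1\le K}\big(\mathrm E\|\tilde\theta(y)-\theta_0\|_\ell^2\big)^{1/2},
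$$
where the infimum runs over all estimators, possibly randomized. Examples 1 and 2 contain this experiment as the case of Gaussian $\epsilon$ and $V=0$. Hence $M(K)$ is a lower bound on the worst-case risk in both, even if $\Pi$ is known.

Put $r:=\lceil\log_2m\rceil$ and
$$
\Lambda:=\begin{cases}\sqrt{r+13}&\text{if }\|\cdot\|_\ell\text{ is Euclidean},\\ 2r+4&\text{otherwise},\end{cases}
\qquad t_\alpha:=2\sqrt{\log_2(2/\alpha)}.
$$

### 2.2. A Lower Bound from Sub-Gaussian Priors

Call a random vector $\delta$ a *sub-Gaussian prior of radius $K$* if
$$
\|\delta\|_1\le K\ \text{ a.s.},\qquad \mathrm E\exp\big((a'H\delta)^2\big)\le2\ \text{ for all unit }a\in\mathbb R^m.\tag{2.1}
$$
Under such a prior, the signal is no larger than the noise in any fixed direction. The prior may nevertheless have small Bayes risk, since nonlinear statistics can be informative. The following lemma produces from it a short sequence of priors, one of which must be hard.

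**Lemma 2.1** (Sub-Gaussian Priors Bound the Minimax Risk). *Every sub-Gaussian prior of radius $K$ satisfies $(\mathrm E\|\delta\|_\ell^2)^{1/2}<\Lambda M(K)$.*

**Proof of Lemma 2.1.** Write $M=M(K)$. The proof has three steps.

**Step 1.** Let $\|v\|_1\le K$ and $\|Hv\|_2\le1$. Every estimator satisfies $\|\tilde\theta-v\|_\ell^2+\|\tilde\theta+v\|_\ell^2\ge2\|v\|_\ell^2$. The minimum of the densities of $N(Hv,I)$ and $N(-Hv,I)$ has integral at least $2\Phi(-1)>1/4$. Averaging the risks at $\pm v$ gives $\|v\|_\ell^2\le4M^2$. By rescaling,
$$
\|v\|_\ell^2\le4M^2\big(1+\|Hv\|_2^2\big)\quad\text{whenever }\|v\|_1\le K.\tag{2.2}
$$
In particular $M>0$.

**Step 2.** Let $\xi_1,\xi_2,\dots$ be independent $N(0,I_m)$ vectors, independent of $\delta$. Define
$$
\delta_0:=\delta,\qquad y_i:=H\delta_{i-1}+\xi_i,\qquad \delta_i:=\mathrm E[\delta_{i-1}\mid y_i].
$$
By convexity, $\|\delta_i\|_1\le K$. Since $\delta,y_1,y_2,\dots$ is a Markov chain, induction gives $\delta_i=\mathrm E[\delta\mid y_i]$.

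Condition on $y_i$ and take a unit vector $a$ with $a'H\delta_i=\|H\delta_i\|_2$. Jensen's inequality, Lemma A.1 and (2.1) give
$$
\|H\delta_i\|_2^2\le\mathrm E[(a'H\delta)^2\mid y_i]\le \mathrm{KL}(P_{\delta\mid y_i}\,\|\,P_\delta)+\log2.
$$
Let $v_i:=\mathrm E\|H\delta_i\|_2^2$. By data processing,
$$
\mathcal I(\delta;y_i)\le\mathcal I(\delta_{i-1};y_i)\le\mathrm E\,\mathrm{KL}\big(N(H\delta_{i-1},I)\,\|\,N(0,I)\big)=v_{i-1}/2.
$$
Therefore $v_i\le v_{i-1}/2+\log2$. Applying Jensen's inequality to (2.1) in each coordinate gives $v_0\le m\log2$. It follows that $v_r\le3\log2$, and (2.2) yields
$$
\mathrm E\|\delta_r\|_\ell^2<13M^2.\tag{2.3}
$$

**Step 3.** The law of $\delta_{i-1}$ is a prior on the $\ell_1$-ball, and $y_i$ is the corresponding observation. If the loss is Euclidean, the posterior mean is the Bayes estimator, so
$$
\mathrm E\|\delta_{i-1}\|_\ell^2-\mathrm E\|\delta_i\|_\ell^2=\mathrm E\|\delta_{i-1}-\delta_i\|_\ell^2\le M^2.
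$$
Summing over $i\le r$ and adding (2.3) proves the claim in this case.

For a general semi-norm and any estimator $\tilde\theta$, Jensen's inequality gives $\mathrm E\|\delta_i-\tilde\theta(y_i)\|_\ell^2\le\mathrm E\|\delta_{i-1}-\tilde\theta(y_i)\|_\ell^2$. Hence $(\mathrm E\|\delta_{i-1}-\delta_i\|_\ell^2)^{1/2}\le2M$. The triangle inequality and (2.3) complete the proof. ∎

### 2.3. The Optimal Weighting Matrix

By duality, sub-Gaussian priors are the only obstacle to finding a good weighting matrix. This gives our main result.

**Theorem 2.1** (Optimally Weighted RGMM Is Nearly Minimax). *For every $n$, $G$, $\Omega$, $K$ and semi-norm $\|\cdot\|_\ell$, there is a matrix $A$ with at most $5^m$ rows such that*
$$
\|\delta\|_\ell\le\Lambda M(K)\max\big\{\|\delta\|_1/K,\ 2\sqrt n\|AG\delta\|_\infty\big\}\quad\text{for all }\delta\in\mathbb R^p,\tag{2.4}
$$
*and such that Condition SG implies Condition L with $\lambda=t_\alpha/\sqrt n$, for every $\alpha\in(0,1)$. Under Conditions DM and SG, the resulting RGMM estimator satisfies*
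$$
\|\hat\theta-\theta_0\|_\ell\le4\big(t_\alpha+K\varsigma\,t_{\alpha/p}\big)\,\Lambda\,M(K)\tag{2.5}
$$
*with probability at least $1-2\alpha$, and at least $1-\alpha$ if $\varsigma=0$.*

Inequality (2.4) takes the place of the identifiability assumptions in BCCHK. It shows that, after weighting, the minimax risk itself bounds the rate function in their Condition MID. The term involving $\varsigma$ is the price of using $\hat G$ in (1.1). It is of order $\sqrt{\log p}$ when $K\varsigma$ is bounded.

**Proof of Theorem 2.1.** Let $\Delta:=\{\delta:\|\delta\|_1\le K,\ \|\delta\|_\ell\ge\Lambda M(K)\}$, a compact set. By Lemma 2.1, no distribution on $\Delta$ satisfies (2.1). The minimax theorem (Lemma A.2) therefore gives a probability measure $\nu$ on the unit sphere such that
$$
\int\exp\big((a'H\delta)^2\big)\,d\nu(a)>2\quad\text{for all }\delta\in\Delta.
$$
If $\Delta$ is empty, take any $\nu$. Define the Orlicz semi-norm
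$$
\Psi(x):=\inf\Big\{t>0:\int\exp\big((a'x)^2/t^2\big)\,d\nu(a)\le2\Big\},\qquad x\in\mathbb R^m.
$$
A vector with $\|\delta\|_1\le K$ and $\Psi(H\delta)\le1$ lies outside $\Delta$. By homogeneity,
$$
\|\delta\|_\ell\le\Lambda M(K)\max\{\|\delta\|_1/K,\ \Psi(H\delta)\}.\tag{2.6}
$$

The set $\{w:w'x\le\Psi(x)\text{ for all }x\}$ is compact, convex and symmetric. It has a $1/2$-net, in its own norm, with at most $5^m$ points. Let these points be the rows of $\bar A$. Then $\|\bar Ax\|_\infty\le\Psi(x)\le2\|\bar Ax\|_\infty$, and $A:=\bar A\Omega^{-1/2}$ satisfies (2.4).

Next, let $\zeta$ satisfy $\mathrm Ee^{a'\zeta}\le e^{\|a\|_2^2/2}$ for all $a$. For a unit vector $a$ and an independent $z\sim N(0,1)$,
$$
\mathrm Ee^{(a'\zeta)^2/4}=\mathrm Ee^{z\,a'\zeta/\sqrt2}\le\mathrm Ee^{z^2/4}=\sqrt2.
$$
If $\Psi(\zeta)>t\ge2$, Jensen's inequality gives $\int e^{(a'\zeta)^2/4}d\nu(a)>2^{t^2/4}$. By Markov's inequality,
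$$
\mathrm P(\Psi(\zeta)>t)\le\sqrt2\cdot2^{-t^2/4},\qquad t\ge2.\tag{2.7}
$$
Taking $\zeta=\sqrt n\,\Omega^{-1/2}\hat g(\theta_0)$ and $t=t_\alpha$ verifies Condition L. In the same way, with probability at least $1-\alpha$,
$$
\max_{j\le p}\|A(\hat G-G)e_j\|_\infty\le\varsigma\,t_{\alpha/p}/\sqrt n,
$$
and this holds almost surely if $\varsigma=0$.

On these two events $\theta_0$ is feasible in (1.1). Thus $\delta=\hat\theta-\theta_0$ satisfies $\|\delta\|_1\le2K$ and $\|A\hat G\delta\|_\infty\le2\lambda$. Hence $\sqrt n\|AG\delta\|_\infty\le2t_\alpha+2K\varsigma t_{\alpha/p}$, and (2.4) gives (2.5). ∎

The dependence of $A$ on $K$ can be removed at the cost of an iterated logarithm.

**Corollary 2.1** (One Matrix for All Radii). *There is a matrix $A$ with at most $5^m$ rows, depending only on $n$, $G$, $\Omega$ and the loss, with the following property. Under Condition SG with $\varsigma=0$, for $\lambda=t_\alpha/\sqrt n$ and every $\theta_0\ne0$,*
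$$
\|\hat\theta-\theta_0\|_\ell\le C\,t_\alpha\,\Lambda\sqrt{\log\big(2+|\log\|\theta_0\|_1|\big)}\;M(\|\theta_0\|_1)
$$
*with probability at least $1-\alpha$.*

The argument also describes the minimax risk without reference to estimators.

**Corollary 2.2** (Characterization of the Minimax Risk). *Let $S(K)$ be the supremum of $(\mathrm E\|\delta\|_\ell^2)^{1/2}$ over sub-Gaussian priors of radius $K$. Then*
$$
S(K)/\Lambda\le M(K)\le6\,S(K).
$$

**Remark 2.1** (Other Regularizers). When $\varsigma=0$, the proofs use only that the $\ell_1$-ball is a symmetric convex body. Lemma 2.1, Theorem 2.1 and both corollaries thus hold with any norm in place of $\|\cdot\|_1$, including group and nuclear norms. ∎

### 2.4. The Logarithmic Factor Is Necessary

The factor $\Lambda$ counts the denoising steps in Lemma 2.1. The next theorem shows that RGMM can lose at almost every one of them.

**Theorem 2.2** (Sharpness of the Factor $\Lambda$). *There is a sequence of Gaussian experiments with $m\to\infty$, each equipped with a semi-norm, that has the following property. For every $A$, and every $\lambda$ such that $\lambda/2$ satisfies Condition L with $\alpha=1/2$, there is $\theta_0$ with $\|\theta_0\|_1\le1$ for which*
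$$
\mathrm P\Big(\|\hat\theta-\theta_0\|_\ell\ge c\,\frac{\log m}{\log\log m}\,M(1)\Big)\ge\frac12 .
$$
*The same holds for a Euclidean semi-norm with the factor $c\sqrt{\log m/\log\log m}$.*

The number of rows of $A$ is unrestricted here.

## 3. Estimation with Polynomially Many Weighted Moments

### 3.1. Two Explicit Weighting Matrices

Two guarantees can be obtained with only $p$ rows.

**Proposition 3.1** (Weighting with $p$ Rows). *Assume Conditions DM and SG with $\varsigma=0$, and let $\lambda_0:=\sqrt{2\log(2p/\alpha)/n}$.*

*(i) Suppose that $G$ has full column rank, and let $V:=(G'\Omega^{-1}G)^{-1}$. Take $A=\mathrm{diag}(V_{jj}^{-1/2})VG'\Omega^{-1}$ and $\lambda=\lambda_0$. Then, with probability at least $1-\alpha$,*
$$
\|\hat\theta-\theta_0\|_1\le C\sqrt{\log(2p/\alpha)}\,M(K),
$$
*where $M(K)$ is the minimax risk in the $\ell_1$ norm.*

*(ii) For any $G$, let $G=U(G'G)^{1/2}$ be its polar decomposition. Take $A=U'$ and $\lambda=\|\Omega\|^{1/2}\lambda_0$. Then $\|\hat\theta-\theta_0\|_F^2\le4K\lambda$ with probability at least $1-\alpha$.*

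If $G$ is rank deficient, (2.2) gives $M(K)\ge K/2$ in the $\ell_1$ norm, so every weighting that satisfies Condition L is then rate optimal. Part (ii) extends to all Jacobians the slow rate that BCCHK obtain for symmetric non-negative definite $G$. Example 3 shows that this extension is false for $A=I$.

### 3.2. A Lower Bound in the $\ell_2$ and Fisher Norms

For a particular Jacobian, the slow rate can be far above $M(K)$. We show that no choice of polynomially many rows repairs this. The starting point is that RGMM misses any signal that each row misses.

**Lemma 3.1** (When RGMM Returns Zero). *In the Gaussian experiment, let $A$ have $N$ non-zero rows $a_i'$, and let Condition L hold. Suppose that $\sqrt n\,|a_i'G\theta_0|\le\beta\,(a_i'\Omega a_i)^{1/2}$ for all $i$. Then*
$$
\mathrm P(\hat\theta=0)\ge1-\alpha-\beta\big(\sqrt{2\log(2N)}+2\big).
$$

**Proof of Lemma 3.1.** We have $\hat g(0)=\hat g(\theta_0)-G\theta_0$. Apply Lemma A.3 to the $2N$ standardized variables $\pm a_i'\hat g(\theta_0)$. It shows that $\|A\hat g(0)\|_\infty\le\lambda$ with at least the stated probability. On that event zero is feasible, so it is the unique solution of (1.1). ∎

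**Theorem 3.1** (Polynomial Weighting Loses a Polynomial Factor). *Let the loss be the $\ell_2$ norm or the Fisher norm, and let $b\ge1$. There is $c_b>0$ such that, for infinitely many $p$ and every $n$, some symmetric positive definite $p\times p$ matrix $G$ has the following property.*

*In the Gaussian experiment with $\Omega=I$, let $A$ have at most $p^b$ rows and let $\lambda$ satisfy Condition L with $\alpha=1/2$. Then there is $\theta_0$ with $\|\theta_0\|_1\le1$ for which*
$$
\mathrm P\big(\|\hat\theta-\theta_0\|_\ell\ge p^{c_b}M(1)\big)\ge1/4 .
$$

For the same Jacobians, the matrix of Theorem 2.1 loses only $O(\sqrt{\log p})$.

The construction makes the loss depend essentially on a low-dimensional image $Bx$ of a vector $x$ in an $\ell_1$-ball. The hard signals are products of uniform distributions on spherical caps. Each is easy to detect with a row tailored to it, but there are too many of them for $p^b$ rows to cover. A large weighting matrix can afford a row for every direction in a net of the range of $B$. The resulting Jacobians are very ill-conditioned, and we have not tried to optimize $c_b$.

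**Remark 3.1** (Penalized Quadratic GMM). Let $\Xi$ be any non-negative definite weighting matrix, and let $\lambda>0$. Zero is the unique minimizer of $\hat g(\theta)'\Xi\hat g(\theta)/2+\lambda\|\theta\|_1$ whenever $\|G'\Xi\hat g(0)\|_\infty\le\lambda$. This is the event in Lemma 3.1 with $A=G'\Xi$, which has $p$ rows. Theorem 3.1 therefore covers this estimator too, whenever $\lambda$ dominates the score $\|G'\Xi\hat g(\theta_0)\|_\infty$ with probability at least $1/2$. ∎

## 4. Bibliographical Notes and Open Problems

RGMM extends the Dantzig selector of Candès and Tao (2007). Related estimators with many endogenous regressors are studied by Gautier and Rose (2011) and Caner and Kock (2018). In linear inverse problems, estimators that fit a list of linear contrasts in the sup norm are the *polyhedral estimates* of Juditsky and Nemirovski (2020, 2024). The idea of designing these contrasts for a given operator is theirs, and their work is the closest to ours.

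Earlier optimality results restrict the loss, the constraint set or the operator. Donoho (1994) treats one linear functional over a convex set. Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1994) treat sequence models. Juditsky and Nemirovski (2018, 2020) allow arbitrary operators and prove near-optimality over sets defined by quadratic constraints, called ellitopes and spectratopes. These guarantees do not give logarithmic near-optimality over the $\ell_1$-ball.

For the $\ell_1$-ball, Raskutti, Wainwright and Yu (2011) obtain minimax rates under conditions on the design. Zhang (2013) is nearly minimax for every design in the prediction loss $\|H\delta\|_2$. Neykov (2023) characterizes the minimax rate over convex sets when the loss is the metric of the noise. Several of these results have better factors than ours, or efficient algorithms, in their own settings.

To our knowledge, Theorem 2.1 and Corollary 2.2 are the first results to allow an arbitrary operator, an arbitrary semi-norm and an arbitrary symmetric convex body together. Theorem 3.1 shows that polyhedral estimates of polynomial size, calibrated by Condition L, cannot achieve this on the $\ell_1$-ball.

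Several ingredients are borrowed. Bounding a conditional mean by mutual information, as in Step 2 of Lemma 2.1, follows Russo and Zou (2020). We have not seen it iterated along a chain of posterior means. The link between sub-Gaussian vectors and convex sets of large Gaussian measure goes back to Talagrand (1987), although we do not need his theorem. Tensor-power amplification is standard. Hiding many signals from a fixed list of linear statistics is familiar from statistical query lower bounds; see Li, Nikolov, Razenshteyn and Waingarten (2019).

Three questions remain open. First, our matrix depends on $G$, and we do not know how closely an estimated matrix can imitate it in IV models. Second, we do not know whether $p^b$ rows always achieve a loss factor $p^{c}$ with $c\to0$ as $b\to\infty$. Third, our lower bounds do not cover values of $\lambda$ that violate Condition L.

## Appendix A. Basic Tools

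**Lemma A.1** (Entropy Inequality). *For probability measures $P,Q$ and bounded measurable $f$, $\mathrm E_Qf\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^f$.*

*Proof.* See Boucheron, Lugosi and Massart (2013), Section 4.9. ∎

**Lemma A.2** (Minimax Theorem). *Let $f$ be continuous on a product of two non-empty compact metric spaces. Then $\max_\nu\min_x\int f(a,x)\,d\nu(a)=\min_\mu\max_a\int f(a,x)\,d\mu(x)$, where $\nu$ and $\mu$ range over Borel probability measures.*

*Proof.* See Glicksberg (1952). ∎

**Lemma A.3** (Nazarov's Inequality). *Let $X_1,\dots,X_N$ be jointly Gaussian, centered, with unit variances. For all $x\in\mathbb R^N$ and $\beta>0$,*
$$
\mathrm P(X_i\le x_i+\beta\ \forall i)-\mathrm P(X_i\le x_i\ \forall i)\le\beta\big(\sqrt{2\log N}+2\big).
$$

*Proof.* See Chernozhukov, Chetverikov and Kato (2017). ∎

**Lemma A.4** (Chevet–Gordon Inequality). *Let $X$ be a $D\times d$ matrix of independent $N(0,1)$ entries, and let $q\ge2$. Then $\mathrm E\max_{\|u\|_2=1}\|Xu\|_q\le\sqrt d+\sqrt q\,D^{1/q}$.*

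*Proof.* By Gordon (1985), the left side is at most $\sqrt d+\mathrm E\|z\|_q$, where $z\sim N(0,I_D)$. Also $\mathrm E|z_1|^q\le q^{q/2}$. ∎

**Lemma A.5** (Tensorization). *Let $q\ge2$. If a linear map from $\ell_2^d$ to $L_q(\mu)$ has norm at most $\kappa$, then its $t$-th tensor power, from $\ell_2^{d^t}$ to $L_q(\mu^{\otimes t})$, has norm at most $\kappa^t$.*

*Proof.* Consider two maps $e_i\mapsto f_i$ and $e_j\mapsto h_j$ with norms $\kappa_1$ and $\kappa_2$. Integrating over the second variable, and then using the triangle inequality in $L_{q/2}$, gives
$$
\Big\|\sum_{i,j}a_{ij}f_i\otimes h_j\Big\|_q^2\le\kappa_2^2\Big\|\sum_j\Big(\sum_ia_{ij}f_i\Big)^2\Big\|_{q/2}\le\kappa_1^2\kappa_2^2\sum_{i,j}a_{ij}^2 .
$$
The claim follows by induction. ∎

## Appendix B. Proofs for Section 2

**Proof of Corollary 2.1.** For $k\in\mathbb Z$, let $\nu_k$ and $\Psi_k$ be the objects constructed in the proof of Theorem 2.1 for $K=2^k$. Put $\nu:=\sum_kw_k\nu_k$, with probability weights $w_k\propto(1+|k|)^{-2}$. Construct $\Psi$ and $A$ from $\nu$ as before. Inequality (2.7) holds for any $\nu$, so Condition L is satisfied.

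If $\int e^{(a'x)^2/t^2}d\nu\le2$, the same integral against $\nu_k$ is at most $2/w_k$. Jensen's inequality then gives $\Psi_k\le\sqrt{\log_2(2/w_k)}\,\Psi$.

Choose $k=\lfloor\log_2\|\theta_0\|_1\rfloor$. When $\theta_0$ is feasible, $\delta=\hat\theta-\theta_0$ satisfies $\|\delta\|_1\le4\cdot2^k$ and $\Psi(H\delta)\le4t_\alpha$. Apply (2.6) with $K=2^k$ and use $M(2^k)\le M(\|\theta_0\|_1)$. ∎

**Proof of Corollary 2.2.** The first inequality follows from Lemma 2.1. For the second, fix $s>S(K)$. The derivation of (2.6) remains valid with $s$ in place of $\Lambda M(K)$. Let $\tilde\theta$ minimize $\Psi(y-H\theta)$ over $\|\theta\|_1\le K$. Then $\|\tilde\theta-\theta_0\|_\ell\le2s\max\{1,\Psi(\xi)\}$. By (2.7),
$$
\mathrm E\max\{1,\Psi(\xi)^2\}\le4+\int_4^\infty\sqrt2\cdot2^{-u/4}\,du<9 .
$$
Thus $M(K)\le6s$. Let $s\downarrow S(K)$. ∎

**Proof of Theorem 2.2.** We take $n=1$ and $\Omega=I$, so that $H=G$. The proof has three steps.

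**Step 1** (Construction). Fix $J\ge2$. Let $\tau:=J^{-2}$ and $k_j:=(C_0J^9)^j$ for $0\le j\le J$, where $C_0$ is a large universal integer.

Consider the tree whose nodes at depth $j$ are the sequences $(\sigma^1,\dots,\sigma^j)$ with $\sigma^i\in\{\pm1\}^{k_i}$. There are at most $4^{k_j}$ nodes at depth $j$. To each node $v$ at depth $j-1$, $1\le j\le J$, attach a $d\times k_j$ matrix $U_v$ with orthonormal columns. We require that $\|U_v'U_{\tilde v}\|\le\tau$ for distinct nodes at the same depth.

Such matrices exist for $d=\lceil Ck_J/\tau^2\rceil$. Indeed, draw them independently and uniformly. By $1/4$-nets and concentration on the sphere, a given pair fails with probability at most $2\cdot81^{k_J}e^{-d\tau^2/8}$. There are at most $J\cdot16^{k_J}$ pairs.

For the child $u=(v,\sigma^j)$ of $v$, put $x_u:=U_v\sigma^j/\sqrt{k_j}$, a unit vector. Index the coordinates of $\theta$ by the leaves $\omega$, and write $\omega|j$ for the ancestor of $\omega$ at depth $j$. Define
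$$
z_j(\theta):=\sum_\omega\theta_\omega x_{\omega|j},\qquad H\theta:=\big(\sqrt{k_j}\,z_j(\theta)\big)_{j=1}^J .
$$
Then $m=Jd$ satisfies $2^J\le m\le J^{CJ}$, so $J\ge c\log m/\log\log m$.

The two semi-norms are $\sum_j\|z_j(\theta)\|_2$ and $(\sum_j\|z_j(\theta)\|_2^2)^{1/2}$. At each $e_\omega$ they equal $J$ and $\sqrt J$.

**Step 2** (RGMM has large error). Split $\xi$ into blocks $\xi_1,\dots,\xi_J\in\mathbb R^d$. Define a random leaf $\omega$ recursively by $\sigma^j:=\mathrm{sign}(U_{\omega|j-1}'\xi_j)$. Given $\omega$, the block $\xi_j$ is a standard Gaussian vector conditioned on these signs. Hence $He_\omega=\sqrt{\pi/2}\,\mathrm E[\xi\mid\omega]$, and
$$
\mathrm E\|AHe_\omega\|_\infty\le\sqrt{\pi/2}\ \mathrm E\|A\xi\|_\infty .
$$

Put $\bar\lambda:=\lambda/2$. Since $\mathrm P(\|A\xi\|_\infty\le\bar\lambda)\ge1/2$, every row of $A$ has Euclidean norm at most $1.5\bar\lambda$. Gaussian concentration about the median gives $\mathrm E\|A\xi\|_\infty\le2\bar\lambda$. Some leaf therefore satisfies $\|AHe_\omega\|_\infty\le3\bar\lambda$.

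For $\theta_0=e_\omega/3$, zero is feasible with probability at least $1/2$. On that event the errors in the two semi-norms are $J/3$ and $\sqrt J/3$.

**Step 3** (The minimax risk is bounded). It remains to show that $M(1)\le C$ for the first semi-norm, which dominates the second. Let $\|\theta\|_1\le1$ and write $z_j=z_j(\theta)$. Adding and subtracting an independent $N(0,I)$ vector gives two independent observations $y^+,y^-\sim N(H\theta,2I)$.

For $v$ at depth $j-1$, let $w_v:=\sum_{\omega:\,\omega|j-1=v}\theta_\omega x_{\omega|j}$, which lies in the range of $U_v$. With sums over nodes at depth $j-1$,
$$
z_j=\sum_vw_v,\qquad\sum_v\|w_v\|_2\le1,\qquad\big|\|U_v'z_j\|_2-\|w_v\|_2\big|\le\tau .
$$
Put $s_v:=\|U_v'y_j^+\|_2^2/k_j-2$. Gaussian and chi-square tail bounds give
$$
\mathrm P\big(|s_v-\|U_v'z_j\|_2^2|>\tau^2\big)\le4e^{-c\tau^4k_j}=4e^{-cC_0Jk_{j-1}}.
$$
For large $C_0$, the event $\mathcal E$ that none of these deviations occurs has probability at least $1-J^{-2}$.

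Flag $v$ if $s_v>5\tau^2$, and let $\mathcal T$ consist of the flagged nodes and their ancestors. On $\mathcal E$, flagged nodes have $\|w_v\|_2>\tau$, and unflagged nodes have $\|w_v\|_2\le4\tau$. In particular, $\mathcal T$ has at most $J/\tau=J^3$ nodes at each depth.

Let $\hat z_j$ be the projection of $y_j^-/\sqrt{k_j}$ onto the span of $\{x_u:u\in\mathcal T\text{ at depth }j\}$. Given $y^+$, on $\mathcal E$, its noise has mean square at most $2J^3/k_j\le J^{-2}$. Its bias is at most
$$
\Big\|\sum_{v\notin\mathcal T\text{ at depth }j-1}w_v\Big\|_2+\sum_{\omega:\ \omega|j-1\in\mathcal T,\ \omega|j\notin\mathcal T}|\theta_\omega| .
$$
The square of the first term is at most $4\tau+\tau=5J^{-2}$. The second terms sum over $j$ to at most one, because a path leaves $\mathcal T$ at most once. Thus
$$
\mathrm E\Big[\Big(\sum_j\|\hat z_j-z_j\|_2\Big)^21_{\mathcal E}\Big]\le C .
$$

Finally, let $\tilde\theta$ minimize $\sum_j\|z_j(\cdot)-\hat z_j\|_2$ over the unit $\ell_1$-ball. This at most doubles the error, and the loss never exceeds $2J$. Since $\mathrm P(\mathcal E^c)\le J^{-2}$, we obtain $M(1)\le C$. ∎

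## Appendix C. Proofs for Section 3

**Proof of Proposition 3.1.** In both parts, a union bound verifies Condition L. On the corresponding event, $\delta=\hat\theta-\theta_0$ satisfies $\|\delta\|_1\le2K$ and $\|AG\delta\|_\infty\le2\lambda$. Part (ii) follows from $\|\delta\|_F^2=\delta'U'G\delta\le\|\delta\|_1\|AG\delta\|_\infty$.

For (i), put $s:=n^{-1/2}\sum_jV_{jj}^{1/2}$. Since $AG=\mathrm{diag}(V_{jj}^{-1/2})$, we have $\|\delta\|_1\le2\min\{K,\sqrt n\lambda s\}$. It suffices to show that $M(K)\ge c\min\{K,s\}$.

Under the prior $N(0,V/n)$, the posterior covariance is $V/(2n)$. Every estimator therefore has expected $\ell_1$ loss at least $s/\sqrt\pi$. Take a nearly minimax estimator for the ball of radius $8s$ and project it onto that ball in the $\ell_1$ norm. For $\theta_0$ inside the ball, this at most doubles the loss. For $\theta_0$ outside, the loss is at most $2\|\theta_0\|_1\le\|\theta_0\|_1^2/(4s)$. Since $\mathrm E\|\theta_0\|_1^2\le s^2$,
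$$
s/\sqrt\pi\le2M(8s)+s/4,
$$
and so $M(8s)\ge s/7$.

The function $M$ is non-decreasing. It also satisfies $M(\rho K)\ge\rho M(K)$ for $\rho\le1$, because $\rho y$ plus independent $N(0,(1-\rho^2)I)$ noise is an observation with parameter $\rho\theta_0$. Hence $M(K)\ge\min\{K,s\}/56$. ∎

The proof of Theorem 3.1 takes tensor powers of the following construction.

**Lemma C.1** (Base Construction). *Fix $b\ge1$. Let $\eta>0$ be small enough in terms of $b$, and let the integer $D$ be large enough in terms of $b$ and $\eta$. Put $L:=\log D$, $q:=\eta L\ge2$ and $h:=\lceil14b/\eta\rceil$. There are $d\le D^\eta$, a $d\times D$ matrix $B_0$ with columns of norm $\sqrt d$, and a random probability vector $x\in\mathbb R^D$ such that*

*(a) $\|B_0'u\|_q\le8\sqrt q\,D^{1/q}\|u\|_2$ for all $u$;*

*(b) $\|B_0x\|_2\ge\sqrt L/3$ almost surely;*

*(c) $(\mathrm E|a'x|^h)^{1/h}\le D^{\eta-1/2}\|a\|_2$ for all $a$.*

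**Proof of Lemma C.1.** Let $d:=\lceil6Lh^2/\eta^2\rceil$, which is at most $D^\eta$ for large $D$. Take $\eta$ so small that $3h/\eta\le\sqrt\eta\,e^{1/\eta}$. Then $\sqrt d\le\sqrt q\,D^{1/q}$.

Draw independent $g_1,\dots,g_D\sim N(0,I_d)$. Put $u_j:=g_j/\|g_j\|_2$, and let $B_0$ have columns $\sqrt d\,u_j$. For $i\ne j$,
$$
\mathrm P(|u_i'u_j|>\eta/h)\le2D^{-3},\qquad\mathrm P(\|g_j\|_2<\sqrt d/2)\le e^{-d/4}.
$$
By Lemma A.4 and Markov's inequality, the matrix with rows $g_j'$ has $\ell_2\to\ell_q$ norm at most $4\sqrt qD^{1/q}$ with probability at least $1/2$. We can therefore fix a realization that satisfies (a) and $\max_{i\ne j}|u_i'u_j|\le\eta/h$.

Now let $\zeta\sim N(0,I_d)$ and $\mathcal S:=\{j:u_j'\zeta\ge\sqrt{L/2}\}$. Put $\rho:=1-\Phi(\sqrt{L/2})$ and $\bar\rho:=D^{-(1-\eta)/4}$. For large $D$ we have $\rho\le\bar\rho\le D^{\eta/3}\rho$.

For distinct $j_1,\dots,j_l$ with $l\le h$, the variable $\sum_iu_{j_i}'\zeta$ has variance at most $l(1+\eta)$. Its Gaussian tail bound gives
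$$
\mathrm P(j_1,\dots,j_l\in\mathcal S)\le\bar\rho^{\,l}.\tag{C.1}
$$

Let $\|a\|_2=1$. Expand $(\sum_{j\in\mathcal S}|a_j|)^h$ and group the terms by which indices coincide. There are at most $h^h$ patterns. By (C.1), a block of $i$ equal indices contributes a factor of at most $\bar\rho\sum_j|a_j|^i\le\bar\rho\sqrt D$. Since $\bar\rho\sqrt D\ge1$,
$$
\mathrm E\Big(\sum_{j\in\mathcal S}|a_j|\Big)^h\le\big(h\bar\rho\sqrt D\big)^h.\tag{C.2}
$$

We have $\mathrm E|\mathcal S|=D\rho$ and, by (C.1), $\mathrm E|\mathcal S|^2\le2D^2\bar\rho^2$. The Paley–Zygmund inequality gives $\mathrm P(|\mathcal S|\ge D\rho/2)\ge D^{-2\eta/3}/8$. Also $\mathrm P(\|\zeta\|_2>2\sqrt d)\le e^{-d/2}\le D^{-3}$. For large $D$, the event
$$
\mathcal E:=\{|\mathcal S|\ge D\rho/2,\ \|\zeta\|_2\le2\sqrt d\}
$$
thus has probability at least $D^{-2\eta/3}/9$.

Let $x$ have the law of $1_{\mathcal S}/|\mathcal S|$ conditional on $\mathcal E$. Then $\|B_0x\|_2\ge\zeta'B_0x/\|\zeta\|_2\ge\sqrt{L/8}$, which gives (b). By (C.2),
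$$
(\mathrm E|a'x|^h)^{1/h}\le\big(9D^{2\eta/3}\big)^{1/h}\,\frac{2h\bar\rho\sqrt D}{D\rho}\le6h\,D^{2\eta/3-1/2},
$$
which gives (c) for large $D$. ∎

**Proof of Theorem 3.1.** Multiplying all moments by a positive constant rescales the Fisher norm and does not affect the claim. We may therefore work with $\hat g(\theta)=G\theta-y$ and $y=G\theta_0+\varepsilon\xi$, for a noise level $\varepsilon$ of our choice. Fix $\eta$ and $D$ as in Lemma C.1, with $24e^7\sqrt\eta\le1/2$. The proof has four steps.

**Step 1** (Tensor power). For a large integer $t$, put
$$
P:=D^t,\qquad k:=d^t\le P^\eta,\qquad B:=B_0^{\otimes t},\qquad\varepsilon:=P^{3\eta-1/2}.
$$
Let $x$ now denote the tensor product of $t$ independent copies of the vector in Lemma C.1. Then $\|x\|_1=1$ and $\|Bx\|_2\ge(\sqrt L/3)^t$. By Lemma A.5,
$$
\|B'u\|_q\le(8\sqrt q)^tP^{1/q}\|u\|_2,\qquad(\mathrm E|a'x|^h)^{1/h}\le P^{\eta-1/2}\|a\|_2.\tag{C.3}
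$$

**Step 2** (The Jacobian). Let $\gamma:=P^{-3}$ and $R:=P^{12}$. For the $\ell_2$ norm, put $Q:=\gamma B$ and $\gamma_*:=\gamma$. For the Fisher norm, put $Q:=\gamma(BB')^{1/2}B$ and $\gamma_*:=\sqrt\gamma$. Since $\|B\|\le\sqrt{Pk}\le P$, both choices satisfy $\|Qz\|_1\le\|z\|_1$.

Define $Tz:=(z/R,\dots,z/R,Qz)$, with $R$ copies of $z/R$. This maps $\mathbb R^P$ into $\mathbb R^p$, where $p=RP+k\le P^{14}$. We have
$$
\|z\|_1\le\|Tz\|_1\le2\|z\|_1,\qquad T'T=I/R+Q'Q .
$$
Write $T=O(T'T)^{1/2}$ with $O'O=I$, and set
$$
G:=O(T'T)^{-1/2}O'+\Gamma(I-OO'),\qquad\Gamma:=p/\gamma^2 .
$$
This matrix is symmetric and positive definite, and $GT=O$. Hence $\|Tz\|_2^2=z'T'Tz$ and $\|Tz\|_F^2=z'(T'T)^{1/2}z$. For either loss, with the corresponding $Q$,
$$
\gamma_*\|Bz\|_2\le\|Tz\|_\ell\le\gamma_*\|Bz\|_2+\gamma\|z\|_2.\tag{C.4}
$$

**Step 3** (RGMM has large error). Let $A$ have $N\le P^{14b}$ non-zero rows $a_i'$, so that $N^{1/h}\le P^\eta$. By (C.3),
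$$
\mathrm E\max_{i\le N}\frac{|a_i'Ox|}{\|a_i\|_2}\le N^{1/h}P^{\eta-1/2}\le\varepsilon P^{-\eta}.
$$
Fix a realization of $x$ for which the maximum is at most $\varepsilon P^{-\eta}$, and put $\theta_0:=Tx/2$. Then $\|\theta_0\|_1\le1$ and $G\theta_0=Ox/2$.

Lemma 3.1, with $\beta=P^{-\eta}$, gives $\mathrm P(\hat\theta=0)\ge1/4$ for large $t$. On that event, (C.4) yields
$$
\|\hat\theta-\theta_0\|_\ell\ge\tfrac12\gamma_*(\sqrt L/3)^t.\tag{C.5}
$$

**Step 4** (The minimax risk is smaller). Put $\vartheta:=(8\sqrt q)^t(P\varepsilon^2k)^{1/q}$. Since $1\le P\varepsilon^2k\le P^{7\eta}$ and $P^{\eta/q}=e^t$,
$$
1\le\vartheta\le\big(8e^7\sqrt{\eta L}\big)^t.\tag{C.6}
$$

Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^k$, with $|\mathcal U|\le5^k$. For $u\in\mathcal U$, let $w_u$ keep the entries of $B'u$ that exceed $\vartheta$ in absolute value, and set the others to zero. By (C.3),
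$$
\|B'u-w_u\|_\infty\le\vartheta,\qquad\|w_u\|_2^2\le\vartheta^{2-q}\|B'u\|_q^q\le\frac{\vartheta^2}{\varepsilon^2k}.
$$
Define
$$
\Psi(v):=\max\Big\{\max_{u\in\mathcal U}\frac{|w_u'O'v|}{\vartheta},\ \frac{\|v\|_2}{\varepsilon\sqrt p}\Big\},\qquad Z:=2\Psi(\varepsilon\xi).
$$
At $v=\varepsilon\xi$, the inner maximum involves at most $5^k$ centered Gaussian variables, each of variance at most $1/k$. Hence $\mathrm EZ^2\le C$.

Let $\theta_0$ be any point of the unit $\ell_1$-ball, and let $\tilde\theta$ minimize $\Psi(y-G\theta)$ over that ball. Then $\delta:=\tilde\theta-\theta_0$ satisfies $\|\delta\|_1\le2$ and $\Psi(G\delta)\le Z$. Write $\delta=Tz+\delta^\perp$ with $O'\delta^\perp=0$, so that $G\delta=Oz+\Gamma\delta^\perp$. It follows that
$$
\max_{u\in\mathcal U}|w_u'z|\le\vartheta Z,\qquad\|\delta^\perp\|_2\le\varepsilon\sqrt p\,Z/\Gamma .
$$
The second bound gives $\|\delta^\perp\|_1\le Z$ and $\|\delta^\perp\|_\ell\le\sqrt\Gamma\|\delta^\perp\|_2\le\gamma Z$. Thus $\|z\|_1\le\|Tz\|_1\le2+Z$, and
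$$
\|Bz\|_2\le2\max_{u\in\mathcal U}u'Bz\le2\vartheta(\|z\|_1+Z)\le4\vartheta(1+Z).
$$

By (C.4), $\|\delta\|_\ell\le6\gamma_*\vartheta(1+Z)$. Therefore $M(1)\le C\gamma_*\vartheta$. By (C.6), the right side of (C.5) is at least
$$
c\,(24e^7\sqrt\eta)^{-t}M(1)\ge c\,2^tM(1).
$$
Finally, $2^t\ge p^{(\log2)/(14L)}$. The theorem follows with $c_b=1/(30L)$, for all large $t$. ∎

## References

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C. and Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Caner, M. and Kock, A. B. (2018). High dimensional linear GMM. arXiv:1811.08779.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.

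Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.

Gautier, E. and Rose, C. (2011, later revised). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. First version by E. Gautier and A. B. Tsybakov.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

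Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* 1.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* 14.

Juditsky, A. and Nemirovski, A. (2024). On design of polyhedral estimates in linear inverse problems. *SIAM J. Math. Data Sci.* 6.

Li, J., Nikolov, A., Razenshteyn, I. and Waingarten, E. (2019). On mean estimation for general norms with statistical queries. *Conference on Learning Theory*.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

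Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* 66.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.

Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.* 41.
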